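# Identifying Individual Factors under Structural Breaks in High-Dimensional Functional Time Series Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a factor model for a panel of curves in which the loadings undergo breaks and factor $q$ lies in an unknown, time-invariant space of finite dimension $K_q$. We ask when the individual factors and loadings are identified without any normalization. The loadings need only have full column rank, and the scores only a joint density. The answer depends on indices $\theta_q$ that measure how far the spaces are from overlapping. Let there be $T$ periods, $m$ breaks and minimal regime length $\delta$, and let the regimes and the dimensions be given. The model is almost surely identified, up to scales and one permutation, if $\theta_q\delta\ge1$ and $\theta_q(T-K_q)>m+1$ for all $q$. It is almost surely not identified if $\theta_q\delta<1$ or $\theta_q(T-K_q)<m+1$ for some $q$. If all $\theta_q\ge1$, the dates need not be known. If all $\theta_q>1$ and $T$ is large enough, the loadings may change in every period. For fixed $T$, given regimes, well-conditioned loadings and weakly dependent errors, least squares estimates the direction of each loading vector at rate $n^{-1/2}$ under the sufficient condition, where $n$ is the number of points per curve. When all $\theta_q>1$ and $T\ge\prod_qK_q$, a spectral procedure also dates the sufficiently large breaks of each factor, including those that leave the loading space unchanged.

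*Key words and phrases:* Block term decomposition, change point, functional factor model, identification, rotation problem.

## 1 Introduction

Panels of curves, such as daily pollution profiles at many monitoring stations, are often described by a few functional factors with scalar loadings (Guo et al., 2022; Wen and Lin, 2022; Li et al., 2023). Over a long sample the loadings break, and one wants to know when this happened and which factor was affected. The obstacle is the rotation problem. The product $\Lambda f$ equals $(\Lambda R^{-1})(Rf)$, and $R$ can be chosen afresh in every regime. Methods for scalar panels therefore work with the loading space or with the covariance of pseudo-factors (Han and Inoue, 2015; Ma and Su, 2018; Duan et al., 2023). Recent work on functional factor models also leaves the rotation between factors unresolved (Jaoua et al., 2026).

Xu et al. (2025) observed that curves carry enough information to estimate the loadings in each single period. They locate breaks from the differences of consecutive estimates, and then re-estimate a model in which each factor has its own finite set of eigenfunctions. To make the estimates comparable across periods, they take the loadings to be orthonormal and the factor Gram matrix of every period to be diagonal with distinct entries. If the scores have a density, this forces the eigenspaces of different factors to be orthogonal.

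We show that the eigenspaces can fix the rotation by themselves, and we determine how many breaks, and how closely spaced, they can withstand. There are three contributions.

First, Theorem 1 gives the identification threshold for every arrangement of finite-dimensional eigenspaces and every given pattern of breaks, for scores with a joint density. Only one case of equality is left undecided. For example, suppose that each factor has two eigenfunctions of its own, linearly independent of all the others, and that the remaining $K-2$ are common to all factors. Then $2K+1$ periods identify every factor, even if the loadings are replaced in every period.

Second, Theorem 2 shows that, for fixed $T$, least squares is stable under noise wherever the sufficient condition holds. If all $\theta_q\ge1$, a penalized version also recovers the number and dates of breaks of fixed size.

Third, Theorem 3 gives a spectral procedure for every arrangement that remains identified under unrestricted loadings. It may need more periods than identification does, but it needs no spacing condition and no knowledge of the $K_q$.

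The closest earlier work concerns tensors. Without breaks, the common component is a sum of multilinear rank-$(1,K_q,K_q)$ terms (De Lathauwer, 2008). Domanov and De Lathauwer (2020, Theorem 2.16) proved its generic uniqueness for eigenspaces of equal dimension in general position. That result is the case $m=0$ of Scenario 3 below, and we borrow their method of counting dimensions. It applies inside a regime that is long enough, whereas Theorem 1 pools regimes of any length and allows any overlap.

Other models let a mixing matrix vary, under different restrictions. The coupled decompositions of Sørensen and De Lathauwer (2015) share the vector part of each term, which is the part that breaks here. PARAFAC2 (Kiers et al., 1999) requires a constant Gram matrix of the varying loadings. Independent vector analysis (Anderson et al., 2014) requires independent sources. Our spectral procedure uses minors as in De Lathauwer (2006), and the idea of fitting polynomials and then differentiating them from Vidal et al. (2005).

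Section 2 presents the model and the estimators, Section 3 the theory, and Section 4 some examples and limitations. The proofs are in Section 5.

## 2 Model and estimation

In this section, we define identification and describe the two estimators.

### 2.1 Functional factor model with structural breaks

For $i=1,\dots,N$, $t=1,\dots,T$ and $s\in[0,1]$, let

$$X_{it}(s)=\sum_{q=1}^r\lambda_{itq}f_{tq}(s)+u_{it}(s),\qquad f_{tq}(s)=\sum_{k=1}^{K_q}\xi_{tqk}\phi_{qk}(s), \tag{2.1}$$

where $r\ge2$. The *eigenspace* $\mathcal S_q=\mathrm{span}(\phi_{q1},\dots,\phi_{qK_q})$ is unknown and has dimension $K_q$. The $N\times r$ loading matrix $\Lambda_t$, with columns $\lambda_{tq}$, is constant on each of the regimes $I_1,\dots,I_{m+1}$, the shortest of which has length $\delta$. The loadings of adjacent regimes may coincide. Unrestricted loadings thus correspond to $m=T-1$ and $\delta=1$.

For $Q\subset\{1,\dots,r\}$, put $\mathcal S_Q=\sum_{q\in Q}\mathcal S_q$ and $K_Q=\dim\mathcal S_Q$. The *separation index* of factor $q$ is

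$$\theta_q=\min_{Q\ni q,\ |Q|\ge2}\frac{K_Q-K_q}{|Q|-1}. \tag{2.2}$$

It is the least number of new dimensions, per factor, that a group of other factors adds to $\mathcal S_q$.

**Definition 1.** A *representation* consists of $N\times r$ matrices $\Lambda'_t$, spaces $\mathcal S'_q$ with $\dim\mathcal S'_q\le K_q$, and curves $f'_{tq}\in\mathcal S'_q$ such that $\Lambda'_tf'_t=\Lambda_tf_t$ for all $t$. It is *equivalent to the truth* if, for one permutation $\pi$ and all $t,q$,

$$\mathcal S'_q=\mathcal S_{\pi(q)},\qquad \lambda'_{tq}f'_{tq}=\lambda_{t\pi(q)}f_{t\pi(q)}.$$

The model is *identified* if every representation whose loadings are constant on each regime is equivalent to the truth.

A rescaling of $\lambda_{tq}$ can always be absorbed by the scores. We therefore measure a break in factor $q$ by $d_{tq}=\sin\angle(\lambda_{tq},\lambda_{t-1,q})$.

### 2.2 Least squares estimation

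The curves are observed at $s_1,\dots,s_n$. Fix a vector $\psi$ of $D$ basis functions, and write

$$Y_t=\frac1{n\sqrt N}\sum_{l=1}^nX_t(s_l)\psi(s_l)^T=A_tZ_t+E_t,\qquad\epsilon=\max_t\|E_t\|. \tag{2.3}$$

Here $A_t=\Lambda_t/\sqrt N$, and $Z_t$ has rows $z_{tq}=\int f_{tq}\psi$. For estimation we identify $\mathcal S_q$ with its image in $\mathbb R^D$.

Given $r$, the $K_q$ and the regimes, the least squares estimator minimizes $\sum_t\|Y_t-A'_tZ'_t\|_F^2$. The matrices $A'_t$ are constant on regimes and have singular values in $[c_0,c_0^{-1}]$. The $q$th rows of the $Z'_t$ lie in a common $K_q$-dimensional space. If the regimes are unknown, we also minimize over partitions into intervals, adding a penalty $\rho^2$ for each break.

### 2.3 Spectral estimation of the eigenspaces

This procedure takes only $r$ as given. Write $x_1\wedge\dots\wedge x_r$ for the vector of $r\times r$ minors of $(x_1,\dots,x_r)$, and $\wedge^rC$ for the matrix of $r\times r$ minors of $C$. The *$\rho$-kernel* of a linear map is the span of its right singular vectors with singular values at most $\rho$, zero included. Let $\hat V_t$ be the $D\times r$ matrix of leading right singular vectors of $Y_t$.

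**Step 1.** Let $\hat\Pi$ be the orthogonal projection onto the $\rho$-kernel of

$$\hat\Omega=\frac1T\sum_{t=1}^T\wedge^r(Y_t^TY_t).$$

**Step 2.** To separate the factors in period $t$, let $v_i$ be the columns of $\hat V_t$. For a $D\times r$ matrix $M$ with columns $M_i$, define

$$L_t(M)=\hat\Pi\sum_{i=1}^r v_1\wedge\dots\wedge v_{i-1}\wedge M_i\wedge v_{i+1}\wedge\dots\wedge v_r.$$

Let $P_t$ be the orthogonal projection onto the $\rho$-kernel of $L_t$. Let $\mathcal A_t$ be the $\rho$-kernel of the linear map that sends $W\in\mathbb R^{r\times r}$ to the operator $M\mapsto L_t(P_t(M)W)$. Project $\hat V_t^TG\hat V_t$ onto $\mathcal A_t$, where $G$ is a $D\times D$ standard Gaussian matrix drawn once. The unit eigenvectors $y$ of the result give $r$ candidate directions $\hat V_ty$.

**Step 3.** Call the candidates of the first period $\tilde z_{11},\dots,\tilde z_{1r}$, and put

$$N_q(x)=\hat\Pi\Big(x\wedge\bigwedge_{p\ne q}\tilde z_{1p}\Big).$$

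Let $\hat K_q$ be the dimension of the $\rho$-kernel of $N_q$, minus $r-1$. For $t=2,\dots,\hat K_q$, let $\tilde z_{tq}$ be the candidate of period $t$ that minimizes $\|N_q(\cdot)\|$. Set $\hat{\mathcal S}_q=\mathrm{span}(\tilde z_{tq}:t\le\hat K_q)$.

### 2.4 Estimation of the loadings and break points

For every $t$, let $\hat z_{tq}$ be the unit vector in the column space of $\hat V_t$ that is closest to $\hat{\mathcal S}_q$. Stack these vectors as the rows of $\hat Z_t$, and set $\hat\Lambda_t=\sqrt N\,Y_t\hat Z_t^+$, where $+$ denotes the Moore–Penrose inverse. We declare a break in factor $q$ at date $t$ if

$$\hat d_{tq}=\sin\angle(\hat\lambda_{tq},\hat\lambda_{t-1,q})>\Delta .$$

If any step is undefined, its output is chosen arbitrarily.

## 3 Theoretical properties

In this section, we first give the identification threshold and then the properties of the estimators.

### 3.1 The identification threshold

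**Assumption 1.** The matrices $\Lambda_t$ are nonrandom and have rank $r$.

**Assumption 2.** The scores $\xi_{tqk}$, $t\le T$, have a joint Lebesgue density.

The scores may be nonstationary, and dependent across time and across factors.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The model is almost surely identified if*

$$\theta_q\delta\ge1\quad\text{and}\quad\theta_q(T-K_q)>m+1\qquad\text{for all }q. \tag{3.1}$$

*(ii) If (3.1) holds and $\min_q\theta_q\ge1$, then almost surely every representation with at most $m$ breaks, at any dates, is equivalent to the truth.*

*(iii) If $\theta_q\delta<1$ or $\theta_q(T-K_q)<m+1$ for some $q$, the model is almost surely not identified. There is then a representation with the same regimes in which some $\lambda'_{tp}$ is proportional to no column of $\Lambda_t$.*

The threshold has a simple reading. Tilting $\mathcal S_q$ inside $\mathcal S_Q$ offers $K_q(K_Q-K_q)$ free parameters. Mixing the other factors of $Q$ into factor $q$ offers $|Q|-1$ more in each regime. Each period imposes $K_Q-K_q$ equations. The theorem says that this count is correct however the eigenspaces overlap, and that it also excludes representations far from the truth.

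Under part (ii), the common component determines every $d_{tq}$. A break $\Lambda\to\Lambda R$ with nondiagonal $R$ is therefore dated and attributed to factors, although the loading space does not move.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that the loadings may change in every period. If $\theta_q\le1$ for some $q$, the model is almost surely not identified, whatever $T$. If all $\theta_q>1$, put*

$$T^*=\max_q\frac{\theta_qK_q}{\theta_q-1}\le r\max_qK_q.$$

*The model is then almost surely identified for $T>T^*$, and almost surely not identified for $T<T^*$.*

This is Theorem 1 with $m+1=T$ and $\delta=1$. The bound on $T^*$ holds because $\theta_q>1$ implies $\theta_q\ge1+1/(r-1)$.

### 3.2 Consistency of the estimators

We let $n\to\infty$, with $N$ fixed or growing. The quantities $r$ and $D$, the eigenspaces and the law of the scores do not depend on $n$.

**Assumption 3.** (i) The singular values of every $A_t$ lie in $[c_0,c_0^{-1}]$. (ii) The map $f\mapsto\int f\psi$ is injective on $\mathcal S_1+\dots+\mathcal S_r$. (iii) $\rho\to0$, and $\epsilon/\rho\to0$ in probability.

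The errors enter only through $\epsilon$, which can also absorb a small remainder in the expansion (2.1). The next result gives its order when the errors are weakly dependent across units and grid points. Their serial dependence is unrestricted.

**Proposition 1.** *Suppose that Assumption 3(i) holds, $s_l=l/n$, the functions $\psi$ and $\phi_{qk}$ are Lipschitz, and $\max_t\|\xi_t\|=O_p(\sqrt n)$. Suppose that the vector $u_t$ of the $Nn$ errors of each period satisfies $E\exp(a^Tu_t)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$. Then*

$$\epsilon=O_p\big\{n^{-1/2}\big(1+\sqrt{\log T/N}\big)\big\}.$$

Write $\mathrm{dist}$ for the spectral norm of the difference between two orthogonal projections.

**Theorem 2.** *Let $T$ and the regimes be fixed, and suppose that Assumptions 1–3 and (3.1) hold.*

*(i) If the regimes are given, the least squares estimator satisfies, after one relabelling of the factors,*

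$$\max_q\mathrm{dist}(\hat{\mathcal S}_q,\mathcal S_q)+\max_{t,q}\sin\angle(\hat\lambda_{tq},\lambda_{tq})=O_p(\epsilon).$$

*(ii) Suppose also that $\min_q\theta_q\ge1$, that the matrices $A_t^TA_{t'}$ converge, and that $\max_qd_{tq}$ has a positive limit at each of the $m$ breaks. Then the penalized estimator recovers the number and dates of the breaks with probability approaching one, and it satisfies the bound in (i).*

Under Proposition 1 the rate is $n^{-1/2}$. This is also the order of the error when the loadings are obtained by regression on known factor curves under white noise.

For the spectral procedure, let

$$\mathcal P=\mathrm{span}\{z_1\wedge\dots\wedge z_r:z_q\in\mathcal S_q\},\qquad\dim\mathcal P\le\prod_qK_q.$$

Let $\kappa_t$ be the $r$th singular value of $Z_t$. Let $\gamma_t$ be the minimum over $q$ of the second smallest sine of the principal angles from the row space of $Z_t$ to $\mathcal S_q$. Equivalently, if $V$ is an orthonormal basis of that row space, $\gamma_t=\min_q\sigma_{r-1}\{(I-P_{\mathcal S_q})V\}$. The condition number of period $t$ is

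$$h_t=\gamma_t^{-1}\,(\|Z_t\|/\kappa_t)^2\,(1+\kappa_t^{-1}).$$

It depends only on the scores of that period and the eigenspaces, and it is almost surely finite if all $\theta_q\ge1$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, all $\theta_q>1$, and $T\ge\dim\mathcal P$. If $T$ grows with $n$, suppose also that $(\xi_t)$ is strictly stationary and ergodic with $E\|\xi_t\|^{2r}<\infty$. The loadings may change in every period.*

*(i) There is $C=O_p(1)$ such that, with probability approaching one and after one relabelling, for all $t$ and $q$,*

$$\hat K_q=K_q,\qquad\mathrm{dist}(\hat{\mathcal S}_q,\mathcal S_q)\le C\epsilon,\qquad\sin\angle(\hat\lambda_{tq},\lambda_{tq})\le C\epsilon h_t.$$

*(ii) If $\epsilon\max_th_t/\Delta\to0$ in probability and every nonzero $d_{tq}$ is at least $2\Delta$, then*

$$P\big(\{(t,q):\hat d_{tq}>\Delta\}=\{(t,q):d_{tq}>0\}\big)\to1.$$

By Corollary 1, the condition $\theta_q>1$ cannot be weakened when the loadings are unrestricted.

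## 4 Comparisons between arrangements of the eigenspaces

In this section, we evaluate the threshold when all $K_q=K$.

**Scenario 1 (Linearly independent eigenspaces).** Here $\theta_q=K$. For $K\ge2$, unrestricted loadings are identified once $T>K^2/(K-1)$, whatever the number of factors. This covers orthogonal eigenspaces, with no need for orthonormal loadings or ordered factors.

**Scenario 2 (Shared and private eigenfunctions).** The factors share $K-c$ eigenfunctions, and each has $c\ge1$ more, all linearly independent. Then $\theta_q=c$. With $c=1$, up to $T-K-2$ breaks are allowed at unknown dates. With $c\ge2$, every date may be a break once $T>cK/(c-1)$.

**Scenario 3 (Crowded eigenspaces).** The eigenspaces are in general position in a space of dimension $K_0$, where $K<K_0\le rK$. Then $\theta_q=(K_0-K)/(r-1)$, and (3.1) becomes

$$(K_0-K)\delta\ge r-1,\qquad(K_0-K)(T-K)>(m+1)(r-1).$$

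For $m=0$ this is the bound $(K_0-K)(T-K)\ge r$ of Domanov and De Lathauwer (2020).

**Scenario 4 (Equal eigenspaces).** If two factors have the same eigenspace, their indices vanish and the model is not identified. This happens in the simulation design of Xu et al. (2025), where a normalization or a restriction on the scores is therefore indispensable.

Three questions remain open. We do not decide identification when $\min_q\theta_q(T-K_q)=m+1$ and the spacing condition holds. We do not treat unknown dates when some $\theta_q<1$. Finally, the least squares problem is not convex, and we give no efficient algorithm when $T<\dim\mathcal P$ or some $\theta_q\le1$.

## 5 Proofs

In this section, each lemma is stated before the first theorem that uses it. Put $J=m+1$, and let $j(t)$ be the regime containing $t$. Write $V_t=\mathrm{span}(f_{t1},\dots,f_{tr})$, and let $e_q$ be the $q$th coordinate vector. By Assumption 2, a Lebesgue null set of scores has probability zero.

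**Lemma C.1** (Rado, 1942; Perfect, 1969). *Let $\mathcal E_1,\dots,\mathcal E_k$ be subspaces of a finite-dimensional real space. For almost every choice of $x_i\in\mathcal E_i$,*

$$\dim\mathrm{span}(x_1,\dots,x_k)=\min_{U\subset\{1,\dots,k\}}\Big\{\dim\sum_{i\in U}\mathcal E_i+k-|U|\Big\}.$$

The cited theorems give the right side as the maximal rank. The maximum is attained outside the zero set of a nonzero minor, hence almost everywhere.

**Lemma C.2.** *Fix $q$. The following hold almost surely.*

*(i) Let $B$ be a set of periods with $\theta_q|B|\ge1$. If $\sum_pa_pf_{tp}\in\mathcal S_q$ for all $t\in B$, then $a$ is a multiple of $e_q$. In particular, the $r$ tuples $(f_{tp})_{t\in B}$ are linearly independent.*

*(ii) If $\theta_q>1$, then $\mathcal S_p\not\subset\mathcal S_q+V_t$ for all $p\ne q$ and all $t$.*

**Proof of Lemma C.2:** Work modulo $\mathcal S_q$. For $U\not\ni q$, the spaces $\mathcal S_p$, $p\in U$, have a sum of dimension at least $\theta_q|U|$. Their $|B|$-fold products thus have a sum of dimension at least $|U|$. By Lemma C.1, the $r-1$ tuples with $p\ne q$ are independent modulo $\mathcal S_q$. Since also $f_{tq}\ne0$, (i) follows.

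If $\theta_q>1$, the sum has dimension at least $|U|+1$ for nonempty $U$. Lemma C.1 then still gives full rank after a second copy of $\mathcal S_p$ is added to the family. This proves (ii). ∎

The next lemma excludes spurious eigenspaces.

**Lemma C.3.** *Suppose that $\theta_q(T-K_q)>J$ for all $q$. Fix $k\in\{K_1,\dots,K_r\}$, a partition of $\{1,\dots,T\}$ into $J'\le J$ blocks $B_j$, and invertible $r\times r$ matrices $H_t$. Almost surely, the following holds for all row vectors $\beta_1,\dots,\beta_{J'}$.*

*Put $a_t=\beta_jH_t$ for $t\in B_j$, and $v_t=\sum_qa_{tq}f_{tq}$. Suppose that each $a_t$ has a nonzero entry at some $q$ with $K_q\ge k$, and that $v_1,\dots,v_T$ span at most $k$ dimensions. Then their span is $\mathcal S_q$ for some $q$ with $K_q=k$.*

**Proof of Lemma C.3:** Let $\vartheta=\min\{\theta_q:K_q\ge k\}$, so that $\vartheta(T-k)>J'$. Call a space *thin* if it has dimension at most $k$ and contains no $\mathcal S_q$ with $K_q\ge k$. If the conclusion fails, the span of the $v_t$ is thin, and so are its subspaces. We may take the $\beta_j$ to be unit vectors.

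Let $Q_t$ be the support of $a_t$, and put $w_j=\min_{t\in B_j}|Q_t|-1$. For every thin $\mathcal S$ and every $t\in B_j$,

$$\dim\{(\mathcal S_{Q_t}+\mathcal S)/\mathcal S\}\ge\max(1,\vartheta w_j). \tag{A.1}$$

Indeed, $Q_t$ contains some $q$ with $K_q\ge k$, and $\mathcal S_q\not\subset\mathcal S$. Moreover, if $|Q_t|\ge2$, the left side is at least $K_{Q_t}-K_q\ge\theta_q(|Q_t|-1)$.

We now find a group of blocks that imposes more equations than it has parameters. Number the blocks so that $w_1\le w_2\le\cdots$, and run through the periods block by block. Call $t$ a *pivot* if $v_t$ is outside the span of the vectors before it. There are at most $k$ pivots. If $\nu_j$ is the number of non-pivots in $B_j$, then

$$\sum_j(\vartheta\nu_j-1)\ge\vartheta(T-k)-J'>0.$$

Let $l$ be the first index with $\sum_{j\le l}(\vartheta\nu_j-1)>0$. Then $\sum_{j=i}^l(\vartheta\nu_j-1)>0$ for every $i\le l$. With $w_0=0$,

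$$\sum_{j\le l}(\vartheta\nu_j-1)w_j=\sum_{i\le l}(w_i-w_{i-1})\sum_{j=i}^l(\vartheta\nu_j-1),$$

which is positive if $w_l>0$. If $w_l=0$, then $w_1=\dots=w_l=0$, while some $\nu_j$ with $j\le l$ is positive. In both cases,

$$\sum_{j\le l}\nu_j\max(1,\vartheta w_j)>\sum_{j\le l}w_j. \tag{A.2}$$

There are finitely many choices of the ordering, the supports, the pivots and $l$. Fix one that satisfies (A.2). Consider the set $\mathcal Z$ of all $(f_1,\dots,f_T,\beta_1,\dots,\beta_l)$ with three properties on $B_1\cup\dots\cup B_l$: the $a_t$ have the chosen supports, the $v_t$ at the chosen pivots span a thin space $\mathcal S$, and the other $v_t$ lie in $\mathcal S$. This set is semialgebraic.

The unit vector $\beta_j$ ranges over a set of dimension at most $w_j$. Once the $\beta_j$ and the $f_t$ at the pivots are fixed, so is $\mathcal S$. The linear map $f_t\mapsto v_t$ is onto $\mathcal S_{Q_t}$. By (A.1), each non-pivot $f_t$ is therefore confined to a subspace of codimension at least $\max(1,\vartheta w_j)$. The dimension of a semialgebraic set is at most that of the base plus that of the largest fibre, and projection does not increase dimension (Bochnak et al., 1998). Hence

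$$\dim\mathcal Z\le T\sum_qK_q+\sum_{j\le l}w_j-\sum_{j\le l}\nu_j\max(1,\vartheta w_j)<T\sum_qK_q,$$

and the projection of $\mathcal Z$ onto the scores is a null set. ∎

We next study representations near the truth. Fix $q$ and a set $P\not\ni q$ of $w\ge1$ factors. Let $\mathcal C$ be a finite-dimensional space with $\mathcal S_P\subset\mathcal S_q\oplus\mathcal C$, and write $\bar x$ for the component of $x$ in $\mathcal C$. For a linear map $M:\mathcal S_q\to\mathcal C$ and $a\in\mathbb R^{J\times w}$, put

$$v_t=f_{tq}+\sum_{p\in P}a_{j(t)p}f_{tp},\qquad\Psi(M,a)=\big(\bar v_t-M(v_t-\bar v_t)\big)_{t\le T}\in\mathcal C^T. \tag{A.3}$$

Thus $\Psi=0$ says that every $v_t$ lies on the graph of $M$. The map $\Psi$ is the sum of a term bilinear in $(M,a)$ and the linear map

$$\mathcal L(M,a)=\Big(\sum_{p\in P}a_{j(t)p}\bar f_{tp}-Mf_{tq}\Big)_{t\le T}.$$

**Lemma C.4.** *If $\mu=T-K_q>0$ and $\theta_q\delta\ge1$, then almost surely*

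$$\mathrm{rank}\,\mathcal L\ge K_q\dim\mathcal C+w\min(J,\theta_q\mu).$$

**Proof of Lemma C.4:** Condition on $f_{1q},\dots,f_{Tq}$. Almost surely, any $K_q$ of them are independent. Let $g_1,\dots,g_T\in\mathbb R^\mu$ be the columns of a matrix whose rows form a basis of the linear relations among them. Any $\mu$ of the $g_t$ are independent, since otherwise a nonzero relation would involve at most $K_q$ of the $f_{tq}$.

The map $(y_t)\mapsto\sum_tg_t\otimes y_t$ sends $\mathcal C^T$ onto $\mathbb R^\mu\otimes\mathcal C$. Its kernel consists of the tuples $(Mf_{tq})_t$ and has dimension $K_q\dim\mathcal C$. It therefore suffices to bound the rank of the $Jw$ vectors

$$x_{jp}=\sum_{t\in I_j}g_t\otimes\bar f_{tp}.$$

They depend on disjoint sets of scores. Each is the image of its scores under a linear map onto $\mathcal G_j\otimes\bar{\mathcal S}_p$, where $\mathcal G_j=\mathrm{span}(g_t:t\in I_j)$. So Lemma C.1 applies.

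Put $\tau=\min(1/\theta_q,\mu/J)$. A sum of $k$ of the spaces $\mathcal G_j$ has dimension at least $\min(k\delta,\mu)\ge\tau k$. Take a set $U$ of pairs $(j,p)$, and let $k_p$ count its pairs with second entry $p$. Number $P$ so that $k_1\ge\dots\ge k_w$, and set $k_{w+1}=0$. Let $b_i=\dim(\bar{\mathcal S}_1+\dots+\bar{\mathcal S}_i)$, so that $b_0=0$ and $b_i\ge\theta_qi$.

The terms with $p<i$ lie in $\mathbb R^\mu\otimes(\bar{\mathcal S}_1+\dots+\bar{\mathcal S}_{i-1})$. Modulo that space, the terms with $p=i$ span at least $\tau k_i(b_i-b_{i-1})$ dimensions. Hence

$$\dim\sum_{(j,p)\in U}\mathcal G_j\otimes\bar{\mathcal S}_p\ge\tau\sum_ik_i(b_i-b_{i-1})=\tau\sum_i(k_i-k_{i+1})b_i\ge\tau\theta_q|U|.$$

Since $\tau\theta_q\le1$ and $|U|\le Jw$, Lemma C.1 gives rank at least $\tau\theta_qJw=w\min(J,\theta_q\mu)$. ∎

**Proof of Theorem 1:** (i) By Lemma C.2(i) and Assumption 1, the common component has rank $r$ on each regime. Any representation with these regimes therefore satisfies

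$$\Lambda_t=\Lambda'_tR_t,\qquad f'_t=R_tf_t,$$

where $R_t$ is invertible and constant on regimes. Each row of $R_t$ has the form in Lemma C.3, with the regimes as blocks and $H_t=I$.

We use induction on the distinct values $k$ of the $K_q$. Suppose that $\pi$ permutes $\{q:K_q<k\}$, and that for each such $q$ the $q$th row of every $R_t$ is a multiple of $e_{\pi(q)}$. Take $q$ with $K_q=k$. As $R_t$ is invertible, its $q$th row has a nonzero entry at some $p$ with $K_p\ge k$. Lemma C.3 shows that the curves $f'_{tq}$ span a space $\mathcal S_p$ with $K_p=k$. Hence $\mathcal S'_q=\mathcal S_p$.

By Lemma C.2(i), applied to each regime, the $q$th row of every $R_t$ is a multiple of $e_p$. Set $\pi(q)=p$. Invertibility makes $\pi$ injective, which completes the induction and proves equivalence.

(ii) Now Lemma C.2(i) applies to single periods. So $\Lambda_t=\Lambda'_tR_t$ and $f'_t=R_tf_t$, with $R_t$ invertible, for any representation. Let $B_j$ be its regimes, and let $t_j$ be the first date of $B_j$. On $B_j$ the true loadings share a column space, so $\Lambda_t=\Lambda_{t_j}H_t$ for a unique invertible $H_t$. Consequently $R_t=R_{t_j}H_t$.

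The matrices $H_t$ depend only on the true loadings and the partition, and there are finitely many partitions. Thus Lemma C.3 holds for all of them at once, almost surely. The induction in (i) applies, with Lemma C.2(i) used period by period.

(iii) Choose $Q$ attaining the minimum in (2.2), and put $P=Q\setminus\{q\}$. Let $\mathcal C$ be a complement of $\mathcal S_q$ in $\mathcal S_Q$, so that $\dim\mathcal C=\theta_qw$. It suffices to find $a\ne0$ for which the $v_t$ in (A.3) span at most $K_q$ dimensions. Indeed, we can then replace $f_{tq}$ by $v_t$, and $\lambda_{tp}$ by $\lambda_{tp}-a_{j(t)p}\lambda_{tq}$ for $p\in P$. By Assumption 1, this representation has the stated property.

If $T\le K_q$, any $a\ne0$ works. If $\theta_q\delta<1$, take a regime $I_j$ of length $\delta$. The $w$ tuples $(\bar f_{tp})_{t\in I_j}$ lie in a space of dimension $\delta\theta_qw<w$, so they satisfy a linear relation. Using its coefficients on $I_j$, and zero elsewhere, keeps every $v_t$ in $\mathcal S_q$.

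In the remaining case, $\mu>0$, $\theta_q\delta\ge1$ and $\theta_q\mu<J$. Lemma C.4 gives

$$\mathrm{rank}\,\mathcal L\ge(K_q+\mu)\dim\mathcal C=T\dim\mathcal C,$$

so $\mathcal L$ is onto. By the implicit function theorem, the zeros of $\Psi$ near the origin form a manifold of dimension $w(J-\theta_q\mu)>0$. A zero with $a=0$ has $M=0$, because the $f_{tq}$ span $\mathcal S_q$. Hence there is a zero with $a\ne0$. ∎

**Proof of Proposition 1:** The quadrature error in $E_t$ is at most a constant times $\|\xi_t\|/n$. For unit vectors $x\in\mathbb R^N$ and $y\in\mathbb R^D$, the variable

$$\frac1{n\sqrt N}\sum_{i,l}x_iu_{it}(s_l)\psi(s_l)^Ty$$

is sub-Gaussian with variance proxy $O\{(nN)^{-1}\}$. The spectral norm is at most twice the maximum over $1/4$-nets of the two spheres, and these nets give at most $9^{N+D}$ pairs. A union bound over the pairs and over $t$ proves the claim. ∎

**Proof of Theorem 2:** Fix scores outside the null sets above. The constants below may depend on them, but not on $N$ or $n$.

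(i) Comparing the criterion with its value at the truth gives $\hat A_t\hat Z_t-A_tZ_t=O(\epsilon)$. The matrices $R_t=\hat A_t^+A_t$ are bounded and constant on regimes, and $\hat Z_t=R_tZ_t+O(\epsilon)$. Thus $(\hat A_tR_t-A_t)Z_t=O(\epsilon)$. The $Z_t$ of a regime, placed side by side, have rank $r$, so

$$\hat A_tR_t=A_t+O(\epsilon). \tag{A.4}$$

For small $\epsilon$, the $R_t$ therefore lie in a fixed compact set of invertible matrices. Also, the $q$th row of $R_tZ_t$ is within $O(\epsilon)$ of $\hat{\mathcal S}_q$.

Every limit point of $(R_t,\hat{\mathcal S}_q)$ as $\epsilon\to0$ defines an exact representation. By the proof of Theorem 1(i), whose null set does not involve the loadings, it has $R_t$ diagonal and $\hat{\mathcal S}_q=\mathcal S_q$ after relabelling.

So, for small $\epsilon$, the space $\hat{\mathcal S}_q$ is the graph of a small map $M:\mathcal S_q\to\mathcal S_q^\perp$. The $q$th row of $R_t$, divided by its diagonal entry, is $e_q+\sum_{p\ne q}a_{j(t)p}e_p$ with $a$ small. Take $P=\{p:p\ne q\}$ and $\mathcal C=\mathcal S_q^\perp$ in (A.3). Then $\Psi(M,a)=O(\epsilon)$.

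Under (3.1), Lemma C.4 shows that $\mathcal L$ is injective. Since $\Psi-\mathcal L$ is quadratic and $(M,a)$ is small, we obtain $(M,a)=O(\epsilon)$. Thus $R_t$ is diagonal up to $O(\epsilon)$, and (A.4) proves (i).

(ii) The penalized criterion at the truth is at most $TD\epsilon^2+m\rho^2$. With probability approaching one, $TD\epsilon^2<\rho^2$. On this event the fit has at most $m$ breaks, and its sum of squares is at most $(m+1)\rho^2\to0$.

Suppose that the fitted partition is wrong along a sequence of such samples. The true and fitted loadings span at most $2rT$ dimensions, so we may rotate them into $\mathbb R^{2rT}$. Pass to a subsequence along which the partition is constant and all matrices and spaces converge. The limiting true loadings are determined, up to an orthogonal map, by the limits of $A_t^TA_{t'}$. The null set in Theorem 1(ii) therefore does not depend on the subsequence.

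The limiting fit is an exact representation with at most $m$ breaks, so it is equivalent to the truth. It must then break at each of the $m$ true dates, which contradicts the choice of the sequence. On the true partition, the penalized estimator is the estimator in (i). ∎

For the last proof, regard $V_t$ as the row space of $Z_t$, and put $\omega_t=z_{t1}\wedge\dots\wedge z_{tr}$.

**Lemma C.5.** *Suppose that all $\theta_q\ge1$. Almost surely, for all $x_1,\dots,x_r\in\mathbb R^D$,*

$$\sum_qz_{t1}\wedge\dots\wedge z_{t,q-1}\wedge x_q\wedge z_{t,q+1}\wedge\dots\wedge z_{tr}\in\mathcal P$$

*if and only if $x_q\in\mathcal S_q+V_t$ for every $q$.*

**Proof of Lemma C.5:** The $q$th term belongs to $\mathcal P$ if $x_q\in\mathcal S_q$, and it is a multiple of $\omega_t$ if $x_q\in V_t$. This proves sufficiency.

Conversely, apply the $r$th exterior power of the quotient map $\mathbb R^D\to\mathbb R^D/\mathcal S_q$. It annihilates $\mathcal P$ and every term except the $q$th. So $x_q$ and the $z_{tp}$, $p\ne q$, are dependent modulo $\mathcal S_q$. The latter are independent modulo $\mathcal S_q$ by Lemma C.2(i). Hence $x_q\in\mathcal S_q+V_t$. ∎

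**Proof of Theorem 3:** We first show that Steps 1–3 are exact when $E_t=0$ and kernels replace $\rho$-kernels.

By the Cauchy–Binet formula, $\hat\Omega$ then equals

$$\Omega=\frac1T\sum_t\det(A_t^TA_t)\,\omega_t\omega_t^T.$$

The possible values of $\omega_t$ span $\mathcal P$, and $\omega_t$ is polynomial in the scores. So the first $\dim\mathcal P$ of the $\omega_t$ form a basis of $\mathcal P$ almost surely. Step 1 thus gives the projection $\Pi$ onto $\mathcal P^\perp$.

In Step 2, write $z_{tq}=\hat V_ty_q$. The sum defining $L_t(M)$ is the derivative at $x=0$ of the wedge product of the columns of $\hat V_t+xM$. Changing to the basis $y_1,\dots,y_r$ multiplies this product by a nonzero constant. Lemma C.5 therefore gives

$$\ker L_t=\{M:My_q\in\mathcal S_q+V_t\text{ for all }q\}.$$

A matrix $W$ belongs to $\mathcal A_t$ exactly when $(\ker L_t)W\subset\ker L_t$. This holds if $W$ is diagonal in the basis $(y_q)$.

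Conversely, let $W\in\mathcal A_t$, and write $Wy_q=\sum_pW_{pq}y_p$. For $p\ne q$, Lemma C.2(ii) provides $x\in\mathcal S_p$ outside $\mathcal S_q+V_t$. The matrix $M$ that sends $y_p$ to $x$ and the other basis vectors to zero lies in $\ker L_t$. Since $MWy_q=W_{pq}x$ must lie in $\mathcal S_q+V_t$, we get $W_{pq}=0$.

Hence $\mathcal A_t$ is the algebra of matrices that are diagonal in the basis $(y_q)$. Its Gaussian element has distinct real eigenvalues almost surely. The candidates are thus the directions of $z_{t1},\dots,z_{tr}$.

In Step 3, Lemma C.5 gives $\ker N_q=\mathcal S_q+V_1$. This space has dimension $K_q+r-1$ by Lemma C.2(i). By Lemma C.2(ii) and Assumption 2, for $t\ge2$ it almost surely contains $z_{tp}$ only when $p=q$. The labels are therefore correct, and $z_{1q},\dots,z_{K_qq}$ span $\mathcal S_q$. These periods are available: the map $x\mapsto x\wedge\bigwedge_{p\ne q}z_{1p}$ embeds $\mathcal S_q$ in $\mathcal P$, so $K_q\le\dim\mathcal P\le T$.

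We now add the errors. We use Weyl's inequality and the theorem of Wedin (1972) in the following form. Suppose that a linear map has least positive singular value $\gamma$ and is perturbed by at most $\eta\le\rho<\gamma/2$. Then the $\rho$-kernel of the perturbed map has the dimension of the original kernel, and lies within $O(\eta/\gamma)$ of it.

On $\mathcal P$ we have $\Omega\succeq c_0^{2r}T^{-1}\sum_t\omega_t\omega_t^T$. The least eigenvalue on $\mathcal P$ of the right side is positive for each $T\ge\dim\mathcal P$. If $T$ grows, it has a positive limit by the ergodic theorem. Moreover, for $\epsilon\le1$,

$$\|\hat\Omega-\Omega\|\le O(\epsilon)\,\frac1T\sum_t(1+\|Z_t\|)^{2r-1}=O_p(\epsilon).$$

Hence $\|\hat\Pi-\Pi\|=O_p(\epsilon)$. Also, $\hat V_t$ is within $O(\epsilon/\kappa_t)$ of an orthonormal basis of $V_t$, and Steps 2 and 3 are equivariant under a change of this basis.

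Those steps use only the first $\max_qK_q$ periods. They consist of finitely many multilinear maps, kernels, simple eigenvectors, strict comparisons and spans of independent vectors. The gaps of the exact problem are almost surely positive. They depend only on the eigenspaces, on $G$ and on the scores of those periods. By Assumption 3(iii), all dimensions and labels are correct with probability approaching one, and $\mathrm{dist}(\hat{\mathcal S}_q,\mathcal S_q)=O_p(\epsilon)$.

It remains to treat the loadings. Below, $C=O_p(1)$ does not depend on $t$ and may change from line to line. The restriction of $I-P_{\mathcal S_q}$ to $V_t$ has kernel $\mathrm{span}(z_{tq})$, and its other singular values are at least $\gamma_t$. Write $Z_t=\Gamma_t\bar Z_t$, where $\Gamma_t$ is diagonal and $\bar Z_t$ has unit rows with suitable signs. Wedin's theorem gives

$$\|\hat Z_t-\bar Z_t\|\le\eta_t:=C\epsilon(1+\kappa_t^{-1})/\gamma_t.$$

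We may assume that $C\epsilon h_t$ is small, since otherwise the claimed bound is trivial. The least singular value of $\bar Z_t$ is at least $\kappa_t/\|Z_t\|$, so $\|\hat Z_t^+\|\le2\|Z_t\|/\kappa_t$. Now

$$Y_t\hat Z_t^+=A_t\Gamma_t+\{A_t\Gamma_t(\bar Z_t-\hat Z_t)+E_t\}\hat Z_t^+.$$

Each column of $A_t\Gamma_t$ has length at least $c_0\kappa_t$. Its relative error is therefore at most

$$C(\|Z_t\|\eta_t+\epsilon)\|Z_t\|/\kappa_t^2\le C\epsilon h_t,$$

which proves (i).

The sine of the angle is a metric on lines. Hence $|\hat d_{tq}-d_{tq}|\le2C\epsilon\max_th_t$, which is less than $\Delta$ with probability approaching one. This proves (ii). ∎
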